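# A short convergence proof for the exponentiated gradient algorithm with optimal stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the convergence theorem of Fraysse and Rodet for the exponentiated gradient algorithm with optimal stepsize. The objective is defined on a Cartesian product of sets of probability densities. It is a concave functional with Lipschitz differential, minus the relative entropy with respect to a reference density. From any positive initial density with finite objective, we show that the iterates converge in total variation to the unique maximizer. The proof compares the optimal step with two trial steps, and uses neither second derivatives nor weak compactness. The same inequalities give a geometric rate.

**keywords:** exponentiated gradient, exact line search, relative entropy, infinite dimensional convex optimization

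## 1. Introduction

Variational Bayesian methods approximate a posterior distribution by maximizing a functional over separable probability densities. For this purpose Fraysse and Rodet [7] adapted the exponentiated gradient algorithm of [8]. The current density is multiplied by the exponential of a multiple of the gradient, and the multiple is chosen by exact line search. Their main result, [7, Theorem 2.1], states that the iterates converge to a maximizer when the objective is the sum of the entropy and a smooth concave term.

The argument of [7] is the only one we know for this stepsize rule. It computes directional derivatives of the entropy, proves ascent for small steps by a case analysis in an appendix, extracts a weak-\* convergent subsequence, and expands the objective to second order in the stepsize. It ends by deducing optimality from the vanishing of the variance of the gradient, an inference which needs further justification (see Remark 2).

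Other stepsize rules are well understood. For steps bounded in terms of a smoothness constant, convergence follows from relative smoothness, both in finite dimension [3, 11] and for measures [1, 5]. These proofs control the divergence between the maximizer and the iterate, and they do not control it after an optimal step, which may be much longer. Armijo steps are treated in finite dimension in [10], through third-order estimates of a log-partition function. Line search along straight segments, which is a different algorithm, is studied in [9].

Our contribution is a proof based on one observation: the search curve stays close to its tangent line, with an error of at most twice the Kullback-Leibler divergence from its starting point. A first trial step, of fixed size, then shows that the tangent vector tends to zero. A second one, given by the intermediate value theorem, shows that the optimality gap tends to zero.

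The other ingredients are known, and apart from Pinsker's inequality we prove them all. The bound on the gap in Lemma 2.2(a) is half of the "entropy sandwich" of [4, 12]. Part (b) rests on a classical identity for geometric mixtures, see [5, 14]. The estimate in part (c) is a relative of the bound on the mean absolute log-likelihood ratio used in [2]. Choosing a step by prescribing a divergence is usual in adaptive tempering [5]. Finally, the passage from values to densities is Csiszár's parallelogram argument [6].

Section 2 contains the theorem and its proof. In Section 3 we check that it contains [7, Theorem 2.1], whose hypotheses need some care on the whole real line, and we discuss the variational Bayesian case. Section 4 concludes the paper.

## 2. Optimization in a product of sets of densities

### 2.1. Preliminaries

Let $(X,\lambda)$ be a $\sigma$-finite measure space, for instance $\mathbb R$ with the Lebesgue measure. Integrals are taken with respect to $\lambda$, and pointwise relations hold almost everywhere. As in [7], a separable density is identified with the list $q=(q_1,\dots,q_N)$ of its factors. These lists form a closed convex subset $\Omega$ of $L^1(\lambda)^N$. Operations on lists are componentwise, and we set

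$$
\langle g,p\rangle=\sum_i\int g_ip_i,\qquad \|p\|^2=\sum_i\|p_i\|_{L^1}^2,\qquad D(p|q)=\sum_i\int p_i\ln\frac{p_i}{q_i}.
$$

For $p,q\in\Omega$ we have $p_i\ln(p_i/q_i)\ge p_i-q_i$. Hence these integrands have integrable negative parts, and $D(p|q)\in[0,\infty]$. Pinsker's inequality [13, Lemma 2.5], summed over the components, reads

$$
\|p-q\|^2\le 2D(p|q),\qquad p,q\in\Omega. \tag{2.1}
$$

### 2.2. Statement of the main result

**HYPOTHESIS 1.** *The functional $F:\Omega\to[-\infty,\infty)$ has the form $F=G-D(\cdot|\pi)$, where:*

(i) *$\pi\in\Omega$ has positive components;*

(ii) *$G:\Omega\to\mathbb R$ is concave, and there are a constant $L\ge1$ and, for each $q\in\Omega$, a list $g_q$ of bounded measurable functions such that*

$$
-L\|p-q\|^2\le G(p)-G(q)-\langle g_q,p-q\rangle\le0,\qquad p\in\Omega. \tag{2.2}
$$

By (2.2), $G$ is continuous and bounded on $\Omega$. Thus $F^*=\sup_\Omega F$ is finite.

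Let $\Omega_+$ be the set of $q\in\Omega$ with positive components and $F(q)>-\infty$. For $q\in\Omega_+$, the gradient of $F$ and the search curve are defined by

$$
\mathrm df(q)=g_q-\ln(q/\pi)-1,\qquad (T_\alpha q)_i=\frac{q_i\,e^{\alpha\,\mathrm df_i(q)}}{\int q_i\,e^{\alpha\,\mathrm df_i(q)}}.
$$

A step $\alpha>0$ is *admissible* if the denominators are finite. Every $\alpha\in(0,1]$ is admissible, because $q_ie^{\alpha\,\mathrm df_i(q)}$ is bounded by a multiple of $q_i^{1-\alpha}\pi_i^\alpha\le q_i+\pi_i$.

**Algorithm 1** (exponentiated gradient with optimal stepsize [7])

1. Choose $q^0\in\Omega_+$.
2. Given $q^k$, let $\alpha_k$ maximize $F(T_\alpha q^k)$ over the admissible steps.
3. Set $q^{k+1}=T_{\alpha_k}q^k$ and return to step 2.

As in the statement of [7, Theorem 2.1], the optimal steps are taken as given. The update preserves positivity, and $F(T_1q^k)$ is finite since $\ln(T_1q^k/\pi)$ is bounded. Therefore the iterates satisfy

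$$
q^k\in\Omega_+\quad\text{and}\quad F(q^{k+1})\ge F(T_\alpha q^k)\qquad\text{for all }k\ge0,\ \alpha\in(0,1]. \tag{2.3}
$$

We use no other property of the algorithm.

**THEOREM 2.1.** *Under Hypothesis 1, $F$ has a unique maximizer $q^*$ on $\Omega$. Every sequence satisfying (2.3), and in particular the sequence of Algorithm 1, converges to $q^*$ in norm.*

### 2.3. Proof of Theorem 2.1

Fix $q\in\Omega_+$. Since $D(q|\pi)<\infty$, each $\mathrm df_i(q)$ is integrable against $q_i$. We center the gradient and take its log-Laplace transform:

$$
v_i=\mathrm df_i(q)-\int \mathrm df_i(q)\,q_i,\qquad \psi_i(\alpha)=\ln\int e^{\alpha v_i}q_i,\qquad \Lambda=\sum_i\psi_i .
$$

In this notation,

$$
(T_\alpha q)_i=q_i\,e^{\alpha v_i-\psi_i(\alpha)},\qquad\text{hence}\qquad \Lambda(\alpha)=D(q|T_\alpha q). \tag{2.4}
$$

We have $\Lambda(0)=0$, and $\Lambda$ is continuous on $[0,1]$ by dominated convergence, since $e^{\alpha v_i}\le1+e^{v_i}$. Finally, put

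$$
d(\alpha)=\|T_\alpha q-q\|,\qquad m=\|vq\| .
$$

**LEMMA 2.2.** *For $q\in\Omega_+$ and $\alpha\in(0,1]$:*

(a) $F^*-F(q)\le\Lambda(1)$;

(b) $F(T_\alpha q)-F(q)\ge\Lambda(\alpha)/\alpha-L\,d(\alpha)^2$;

(c) $|d(\alpha)-\alpha m|\le2\Lambda(\alpha)$.

*Proof.* Let $r=T_1q$, so that $D(q|r)=\Lambda(1)$. Since $r_i$ is proportional to $\pi_ie^{g_{q,i}}$, the quantity $D(p|r)$ equals $D(p|\pi)-\langle g_q,p\rangle$ up to a constant independent of $p$. Consequently, for all $p\in\Omega$,

$$
F(p)-F(q)=\Lambda(1)-D(p|r)+\big[G(p)-G(q)-\langle g_q,p-q\rangle\big]. \tag{2.5}
$$

The bracket is nonpositive by (2.2), which gives (a).

Now take $p=T_\alpha q$. By (2.4),

$$
\alpha\ln(p_i/r_i)+(1-\alpha)\ln(p_i/q_i)=\alpha\psi_i(1)-\psi_i(\alpha).
$$

Integrate against $p_i$, sum over $i$, and discard the nonnegative contribution of the second term. This yields $D(p|r)\le\Lambda(1)-\Lambda(\alpha)/\alpha$. Then (b) follows from (2.5) and the lower bound in (2.2).

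For (c), write $y=\alpha v_i-\psi_i(\alpha)$, so that $p_i=e^yq_i$ and

$$
p_i-q_i-\alpha v_iq_i=(e^y-1-y)\,q_i-\psi_i(\alpha)\,q_i .
$$

The function $(e^y-1-y)q_i$ is nonnegative and has integral $\psi_i(\alpha)$. So the left side has $L^1$ norm at most $2\psi_i(\alpha)$. Summing over $i$, we get $\|p-q-\alpha vq\|\le2\Lambda(\alpha)$, which implies (c). □

*Proof of Theorem 2.1.* Let $(q^k)$ satisfy (2.3), and set $\Delta_k=F(q^{k+1})-F(q^k)$. Write $\Lambda_k,d_k,m_k$ for the above quantities at $q=q^k$. By (2.3) and (b),

$$
\Lambda_k(\alpha)/\alpha\le\Delta_k+L\,d_k(\alpha)^2,\qquad\alpha\in(0,1]. \tag{2.6}
$$

*Step 1: a fixed trial step.* Take $a=1/(2L+1)$. By (2.1) and (2.4), $d_k(a)^2\le2\Lambda_k(a)$. Hence (2.6) gives $0\le\Lambda_k(a)\le\Delta_k$, and (c) gives

$$
m_k\le(2L+1)\big(\sqrt{2\Delta_k}+2\Delta_k\big). \tag{2.7}
$$

The sequence $F(q^k)$ is nondecreasing and bounded above. Thus $\Delta_k\to0$, and so $m_k\to0$.

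*Step 2: a trial step with prescribed divergence.* Let $t_k=\min\{\Lambda_k(1),1/(16L)\}$. If $t_k>0$, the intermediate value theorem provides $\alpha\in(0,1]$ with $\Lambda_k(\alpha)=t_k$. For this step, (2.6) and (c) give

$$
t_k\le\Delta_k+L(m_k+2t_k)^2\le\Delta_k+2Lm_k^2+t_k/2 .
$$

Therefore, whether or not $t_k$ vanishes,

$$
t_k\le2\Delta_k+4Lm_k^2\longrightarrow0. \tag{2.8}
$$

It follows that $\Lambda_k(1)\to0$. By (a), $F(q^k)\to F^*$.

*Step 3: convergence of maximizing sequences.* For $p,q\in\Omega$ and $s=(p+q)/2$, we have

$$
D(p|\pi)+D(q|\pi)=2D(s|\pi)+D(p|s)+D(q|s)\ge2D(s|\pi)+\tfrac14\|p-q\|^2
$$

by (2.1). As $G$ is concave and $F(s)\le F^*$, this gives

$$
\tfrac14\|p-q\|^2\le\big(F^*-F(p)\big)+\big(F^*-F(q)\big). \tag{2.9}
$$

So there is at most one maximizer, and every maximizing sequence is Cauchy and has a limit in $\Omega$. Moreover, $G$ is continuous and $D(\cdot|\pi)$ is lower semicontinuous. For the latter, apply Fatou's lemma to $p_i\ln(p_i/\pi_i)-p_i+\pi_i\ge0$ along almost everywhere convergent subsequences. Hence the limit is a maximizer, and the theorem follows. □

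The same inequalities give a rate, which is not asserted in [7].

**COROLLARY 2.3.** *Assume Hypothesis 1 and (2.3). Let $\varepsilon_k=F^*-F(q^k)$ and $C=2+32L(2L+1)^2$. Then*

$$
\tfrac14\|q^k-q^*\|^2\le\varepsilon_k\le\Big(1-\frac1{C(1+16L\varepsilon_0)}\Big)^k\varepsilon_0 .
$$

*Proof.* The first inequality is (2.9). If $\Delta_k\le1/2$, then (2.7) and (2.8) give $t_k\le C\Delta_k$. If $\Delta_k>1/2$, the same bound holds because $t_k\le1/16$. By (a) and $\varepsilon_k\le\varepsilon_0$, we also have $t_k\ge\varepsilon_k/(1+16L\varepsilon_0)$. Since $\varepsilon_{k+1}=\varepsilon_k-\Delta_k$, the result follows. □

**REMARK 1.** Sequences satisfying (2.3) exist from every $q^0\in\Omega_+$. Indeed, $\alpha\mapsto T_\alpha q$ is norm continuous on $[0,1]$ by dominated convergence, and $F$ is upper semicontinuous, so a best step in $[0,1]$ always exists.

**REMARK 2.** Step 2 addresses a real difficulty. Take $N=1$, $G=0$ and a set $A$ with $\int_A\pi=1/2$. Let $q=2(1-\eta)\pi$ on $A$ and $q=2\eta\pi$ elsewhere. As $\eta\to0$, the gap $F^*-F(q)$ tends to $\ln2$. However, the variance of the gradient under $q$, which equals $\eta(1-\eta)\ln^2\frac{1-\eta}{\eta}$, tends to zero. So does the gain of any fixed step $\alpha<1$, since that step replaces the odds $\eta/(1-\eta)$ by their $(1-\alpha)$-th power. Neither quantity alone certifies optimality.

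## 3. Application to the setting of Fraysse and Rodet

### 3.1. The original theorem

In [7], $\lambda$ is the Lebesgue measure and the objective is the sum of a functional $G_0$ and the entropy $-\sum_i\int q_i\ln q_i$. The assumptions there are the following:

- $G_0$ is concave on the Cartesian product and has a Lipschitz Fréchet differential.
- $G_0$ is twice differentiable, and the derivative of $F$ is represented by a real function $\mathrm df$ which is continuous and bounded above.
- $F$ tends to $-\infty$ at infinity.

Distances are written in [7] as the product of the total variation norms of the components. On differences of elements of $\Omega$, that product is at most $2^{N-1}\|\cdot\|$, and the total variation norm of the difference of the product measures is at most $\sqrt N\|\cdot\|$. With either convention, our smoothness assumption is no stronger and our convergence is no weaker.

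The next statement uses only part of these assumptions. It also allows a potential $V$, the case stated in [7] being $V=0$.

**PROPOSITION 3.1.** *Let $G_0$ be concave on $\Omega$, with a Lipschitz Fréchet differential represented at $q$ by $g_q\in L^\infty(\lambda)^N$. Let $V_1,\dots,V_N$ be real measurable functions, and set*

$$
F(q)=G_0(q)-\sum_i\int q_i(\ln q_i+V_i).
$$

*Let $q^0\in\Omega$ be such that $F(q^0)$ is finite and the gradient $g_{q^0}-V-\ln q^0-1$ is real-valued and bounded above. Then the exponentiated gradient iterates with optimal stepsize, started at $q^0$, converge in norm to the unique maximizer of $F$ on $\Omega$.*

*Proof.* The gradient is real-valued, so $q^0$ is positive. It is bounded above and $g_{q^0}$ is bounded, so for some constant $c$,

$$
e^{-V_i}\le c\,q_i^0,\qquad i=1,\dots,N. \tag{3.1}
$$

Thus $Z_i=\int e^{-V_i}$ is finite. With $\pi_i=e^{-V_i}/Z_i$ and $G=G_0+\sum_i\ln Z_i$, we have $F=G-D(\cdot|\pi)$ and $q^0\in\Omega_+$. Next,

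$$
G(p)-G(q)-\langle g_q,p-q\rangle=\int_0^1\langle g_{q+t(p-q)}-g_q,\,p-q\rangle\,\mathrm dt .
$$

This is nonpositive by concavity, and at least $-L\|p-q\|^2$ for some $L\ge1$ by the Lipschitz condition. So Hypothesis 1 holds. The gradient in the statement differs from that of Section 2.2 by a constant in each component, which the normalization removes. The iterates are therefore those of Algorithm 1, and Theorem 2.1 applies. □

**REMARK 3.** For $V=0$, inequality (3.1) forces $\lambda$ to be finite. Taken literally, with the Lebesgue measure on all of $\mathbb R$, the assumptions of [7] therefore cannot be met. One has to work on a domain of finite measure, or allow $G_0$ an unbounded linear part $-\langle V,q\rangle$. This is why we introduced $\lambda$ and $\pi$. Proposition 3.1 covers the literal statement and both of these readings. Hypothesis 1 has many instances on $\mathbb R$, such as a Gaussian $\pi$ with $G(q)=-\langle\varphi,q\rangle^2$ for bounded $\varphi$.

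### 3.2. The variational Bayesian functional

In the variational Bayesian problem, the term $G(q)=\int\ell(x)\prod_iq_i(x_i)$ is multilinear in the factors. It need not be concave on the Cartesian product $\Omega$, and the conclusion of Theorem 2.1 can then fail.

For example, take $N=2$, standard Gaussian densities $\pi_1,\pi_2$, and $\ell(x)=J\tanh x_1\tanh x_2$. The point $q=\pi$ is fixed by every $T_\alpha$, and $F(\pi)=0$. Yet for $p_i=2\pi_i\mathbf 1_{\{x>0\}}$ we have $F(p)=J\big(\int p_1\tanh\big)^2-2\ln2$, which is positive for large $J$.

Part of the proof survives. The derivation of (2.8) uses only the lower bound in (2.2) and an upper bound on $F$. Both hold when $\ell$ is bounded, as one sees by expanding the product around $q$. In that case every sequence satisfying (2.3) has $D(q^k|T_1q^k)\to0$. In other words, the residual of the mean-field equations $q=T_1q$ tends to zero.

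## 4. Conclusion

We have proved the convergence theorem of [7] from Pinsker's inequality and the three estimates of Lemma 2.2. The assumptions of second differentiability, continuity of the gradient in the space variable and coercivity are not needed. Under Hypothesis 1, the convergence holds in total variation and at a geometric rate, for any method that keeps the densities positive and does at least as well as every exponentiated gradient step in $(0,1]$.
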